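\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\def\C{{\mathbb C}}
\def\E{{\mathcal E}}
\def\U{{\mathcal U}}
\def\pf{\noindent\emph{Proof. }}
\def\qed{\hfill$\blacksquare$\medskip}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\claim}[2]{\par\medskip\noindent\textbf{Claim #1.} \textsl{#2}\par\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Characterizing the Possible Rates of Convergence\\ in the Method of Alternating Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The method of alternating projections onto $r$ subspaces of a Hilbert space converges either linearly or arbitrarily slowly. We determine which rates of convergence actually occur. Up to constants and a factor $1+o(1)$ in the number of iterations, the sublinear rates are exactly the sequences $e^{u(n)}$, where $u$ is subharmonic and monotone in the sector $|\arg z|<\pi/r$. Up to a bounded factor in the number of iterations, all rates for $r\ge3$ are characterized by one explicit inequality with exponent $r/2$. In particular, each additional subspace produces new rates, and some very slow rates occur for no number of subspaces. The results hold for real and for complex Hilbert spaces.
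\end{abstract}

\section{Introduction}\label{S:intro}

Our general references are \cite[Chapter 9]{deu} for alternating projections, \cite[Chapter IX]{kato} for holomorphic semigroups, and \cite{ran} for subharmonic functions.

Let $M_1,\dots,M_r$, $r\ge2$, be closed subspaces of a real or complex Hilbert space $H$. Denote their intersection by $M$, the corresponding orthogonal projections by $P_{M_j}$ and $P_M$, and put
\[
T:=P_{M_r}\cdots P_{M_1}.
\]
The \textbf{error sequence} of a point $x\in H$ is the nonincreasing sequence
\[
\delta_n:=\|T^nx-P_Mx\|,\qquad n=0,1,2,\dots.
\]

\begin{thm}\label{vNH}{\rm\textbf{(von Neumann \cite{vN}, Halperin \cite{hal})}} Every error sequence tends to zero.
\end{thm}

The basic result on the speed of convergence is the following. For two subspaces it was stated by Bauschke, Borwein, and Lewis \cite{bbl}, and proved by Bauschke, Deutsch, and Hundal \cite{bdh} with the spectral theorem. The general case is due to Deutsch and Hundal \cite{dh} and to Badea, Grivaux, and M\"uller \cite{bgm}.

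\begin{thm}\label{dich}{\rm(dichotomy)} If $M_1^\perp+\dots+M_r^\perp$ is closed, then every error sequence converges linearly. If it is not closed, then every sequence decreasing to zero is majorized by the error sequence of some point.
\end{thm}

The second alternative gives only a lower bound. Upper bounds on dense sets of starting points were obtained by Badea and Seifert \cite{bs}, Borodin and Kopeck\'a \cite{bk}, and Reich and Zalas \cite{rz}. These results leave open which sequences are error sequences. For the GMRES algorithm, every nonincreasing convergence curve is possible \cite{gps}. What is the corresponding statement for alternating projections?

Let $\E_r$ be the set of all error sequences of $r$ subspaces, as $H$, the subspaces, and $x$ vary. Repeating a subspace shows that $\E_r\subset\E_{r+1}$. For $r=2$, the spectral theorem gives $\delta_{n+1}^2=\int_{[0,1)}t^{2n}d\nu(t)$ with a positive measure $\nu$. Thus $\log\delta_n$ is convex for $n\ge1$, and the convergence can never speed up. (For the approximation of log-convex functions by positive sums of powers, see \cite{ek,ad}.) For $r\ge3$ there is no such representation, and to our knowledge no description of the possible rates has been given.

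By a \textbf{rate} we mean a sequence $\lambda_0\ge\lambda_1\ge\dots>0$ tending to zero. We identify it with the function $\lambda(t):=\lambda_{\lfloor t\rfloor}$, and call it \textbf{sublinear} if $\lambda(t)^{1/t}\to1$.

\begin{defn}\label{equiv} Two bounded positive nonincreasing functions $\lambda,\mu$ on $(0,\infty)$ are \textbf{finely equivalent}, written $\lambda\simeq\mu$, if
\begin{equation}\label{eq:equiv}
\lambda(t)=O(\mu(ct))\quad\text{and}\quad\mu(t)=O(\lambda(ct))
\end{equation}
for every $c\in(0,1)$. They are \textbf{coarsely equivalent} if \eqref{eq:equiv} holds for some $c\in(0,1)$.
\end{defn}

Both relations ignore constant factors in the error. The coarse one also ignores a bounded factor in the number of iterations, while the fine one ignores only factors arbitrarily close to $1$.

Let
\[
\Sigma:=\{z\in\C\setminus\{0\}\mid |\arg z|<\pi/r\},
\]
and let $\U_r$ be the set of real-valued subharmonic functions $u$ on $\Sigma$ that are bounded above and satisfy
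\[
u(z+\zeta)\le u(z)\quad\text{for all }z,\zeta\in\Sigma.
\]
For a sublinear rate $\lambda$, let $u_\lambda$ be the largest subharmonic function on $\Sigma$ that is at most $\log\lambda_n$ on $n+\Sigma$ for each $n\ge0$. (Its existence is Claim 2 below.) Our first theorem describes all sublinear rates of the method.

\begin{thm}\label{fine}{\rm(fine characterization)} Let $r\ge2$ and let $\lambda$ be a sublinear rate. The following statements are equivalent.
\begin{enumerate}
\item[{\rm(1)}] $\lambda$ is finely equivalent to a member of $\E_r$.
\item[{\rm(2)}] $\lambda(t)\simeq e^{u(t)}$ for some $u\in\U_r$.
\item[{\rm(3)}] $\lambda(t)=O(e^{u_\lambda(ct)})$ for every $c\in(0,1)$.
\end{enumerate}
\end{thm}

For $r=2$ the sector is a half-plane and the members of $\U_2$ are convex functions of $\re z$, so we recover log-convexity. For larger $r$ the sector is narrower and the convergence can speed up. The second theorem says by exactly how much, and it applies to all rates.

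\begin{thm}\label{coarse}{\rm(coarse characterization)} Let $r\ge3$. A rate $\lambda$ is coarsely equivalent to a member of $\E_r$ if and only if there is an integer $K\ge2$ such that
\begin{equation}\label{eq:law}
\min\Big\{m,\ \log\frac{\lambda_n}{\lambda_m}\Big\}\le K\Big(\frac mn\Big)^{r/2}\Big(1+\log\frac{\lambda_n}{\lambda_{Kn}}\Big)\quad\text{whenever }1\le n\le m.
\end{equation}
\end{thm}

\noindent\textbf{Remark}\ \ The quantity $\log(\lambda_n/\lambda_m)$ measures the number of digits gained between sweeps $n$ and $m$. By \eqref{eq:law}, this number can grow at most like $m^{r/2}$ until it reaches order $m$, and there is no other restriction. In contrast with Theorem \ref{dich}, the subspaces in both theorems are chosen together with the starting point.

\medskip
Section \ref{S:tools} contains the tools that replace the spectral theorem. The two theorems are proved in Sections \ref{S:fine} and \ref{S:coarse}. In Section \ref{S:cons} we deduce the sharp form of log-convexity for $r$ subspaces, show that the set of rates grows strictly with $r$, and find how soon the method can terminate after a period of stagnation.

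\section{A substitute for the spectral theorem}\label{S:tools}

Error sequences do not change when a real space is complexified, or when a complex space is regarded as a real one. Hence $\E_r$ does not depend on the scalar field, and from now on all spaces are complex. The letter $C$ denotes constants that may change from line to line.

Write $W(A):=\{\la Ax,x\ra\mid\|x\|=1\}$ for the numerical range of $A$. Put $\omega:=e^{2\pi i/r}$ and
\begin{align*}
Q&:=\{w\mid\re(\zeta w)\ge0\text{ for all }\zeta\in\Sigma\}=\{0\}\cup\{w\mid|\arg w|\le\tfrac\pi2-\tfrac\pi r\},\\
\Delta_\kappa&:=\{z\mid|1-z|\le\kappa(1-|z|)\}\qquad(\kappa>1).
\end{align*}
The convex cone $Q$ is generated by $1-\omega$ and $1-\bar\omega$, and it contains every $1-\omega^k$. The Stolz region $\Delta_\kappa$ is compact and convex, and it meets the unit circle only at $1$.

That a product of projections has its numerical range in a Stolz region goes back to Delyon and Delyon \cite{dd}. Sharp regions were found in \cite{swa} and, in the language of Bargmann invariants, in \cite{pra}, where the cyclic symmetry used in the next two lemmas also appears. We include the short proofs of what we need.

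\begin{lem}\label{sector} Let $S:M_r\to M_r$ be the restriction of $T$. Then $W(I-S)\subset Q$ and $W(S)\subset\Delta_\kappa$, where $\kappa=(r+1)/\sin(\pi/r)$. For each nonzero $y\in M_r$, the function
\[
u(z):=\log\|e^{-z(I-S)}y\|
\]
belongs to $\U_r$, and $u\le\log\|y\|$.
\end{lem}

\pf Let $x_0\in M_r$ be a unit vector, $x_j:=P_{M_j}x_{j-1}$, and $z:=\la Sx_0,x_0\ra=\la x_{r-1},x_0\ra$. Put $\mathbf x:=(x_0,\dots,x_{r-1})\in H^r$, and let $Z$ be the cyclic shift of $H^r$, so that $Z\mathbf x=(x_{r-1},x_0,\dots,x_{r-2})$. Since $\la x_{j-1},x_j\ra=\|x_j\|^2$, we have
\[
1-z=\la(I-Z)\mathbf x,\mathbf x\ra.
\]
As $Z$ is unitary and $Z^r=I$, this is a nonnegative combination of the numbers $1-\omega^k$. Hence $1-z\in Q$. Next,
\[
\|x_0-Sx_0\|^2\le r\sum_{j=1}^r\|x_{j-1}-x_j\|^2=r(1-\|Sx_0\|^2),
\]
and therefore
\[
|1-z|\sin\tfrac\pi r\le\re(1-z)=\tfrac12\big(1-\|Sx_0\|^2+\|x_0-Sx_0\|^2\big)\le(r+1)(1-|z|).
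\]
Finally, $\zeta(I-S)$ has nonnegative real part for $\zeta\in\Sigma$, so $\|e^{-\zeta(I-S)}\|\le1$. The logarithm of the norm of a holomorphic function is subharmonic, and the last statement follows. \qed

The converse direction rests on Naimark's dilation. Its application to triangles is known as Mirman's theorem.

\begin{lem}\label{realize} Let $A=\sum_{k=0}^{r-1}\omega^kE_k$, where the $E_k$ are positive operators on $H$ with sum $I$. If $A^nx\to0$, then $(\|A^{rn}x\|)_{n\ge0}\in\E_r$. Every operator whose numerical range lies in the convex hull of $1,\omega,\bar\omega$ has this form.
\end{lem}

\pf Define isometries $V_j:H\to H^r$ by $V_jy:=(\omega^{-jk}E_k^{1/2}y)_{k=0}^{r-1}$, and let $M_j$ be the range of $V_j$. Then $V_j^*V_{j-1}=A$, so $P_{M_j}V_{j-1}=V_jA$. Since $V_r=V_0$, we get $T^nV_0x=V_0A^{rn}x$. This tends to zero, so $P_MV_0x=0$, and the first statement follows.

For the second, write the barycentric coordinates of the triangle (a segment if $r=2$) as affine functions of $z$ and $\bar z$, and substitute $A$ and $A^*$. The resulting operators are positive and have sum $I$. Take the remaining $E_k$ to be zero. \qed

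We next compare discrete and continuous time, orbit by orbit. The contour below is the customary one for Ritt operators (cf.\ \cite{nz}).

\begin{lem}\label{compare} Let $\|B\|\le1$, $W(B)\subset\Delta_\kappa$, and $0<c<1$. There are $C,\eta>0$, depending only on $\kappa$ and $c$, such that for all unit vectors $x$ and all $t,n\ge0$,
\begin{align}
\|e^{-t(I-B)}x\|&\le\|B^{\lceil ct\rceil}x\|+e^{-\eta t},\label{eq:c1}\\
\|B^nx\|&\le C\|e^{-cn(I-B)}x\|+Ce^{-\eta n}.\label{eq:c2}
\end{align}
\end{lem}

\pf We have $e^{-t(I-B)}=\sum_ke^{-t}\frac{t^k}{k!}B^k$, and
\[
\sum_{k<ct}e^{-t}\frac{t^k}{k!}\le\sum_ke^{-t}\frac{t^k}{k!}c^{k-ct}=e^{-(1-c+c\log c)t}.
\]
Since $\|B^kx\|$ is nonincreasing, this gives \eqref{eq:c1}.

On $\Delta_\kappa\setminus\{1\}$ we have $|\arg(1-z)|\le\arccos(1/\kappa)$. Fix $\gamma$ strictly between this angle and $\pi/2$, and put $q(z):=ze^{c(1-z)}$. Since $\log|q(1-w)|=-(1-c)\re w+O(|w|^2)$, there are $\rho\in(0,1)$ and $\eta_0>0$ such that
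\begin{equation}\label{eq:q}
|1-w|\le|q(1-w)|\le e^{-\eta_0|w|}\quad\text{if }|w|\le\rho,\ |\arg w|\le\gamma.
\end{equation}
It suffices to prove \eqref{eq:c2} for $n>1/\rho$. Let $z_\pm:=1-\rho e^{\mp i\gamma}$. Let $\Gamma$ go from $z_-$ to $z_+$ along the segments $[z_-,1]$ and $[1,z_+]$, except that it passes to the right of $1$ on the circle $|z-1|=1/n$. On $\Gamma$,
\[
\|(z-B)^{-1}\|\le1/\operatorname{dist}(z,\Delta_\kappa)\le C/|1-z|.
\]
Complete $\Gamma$ to a contour around $\Delta_\kappa$ by a fixed path in the open unit disc. The integral of $z^n(z-B)^{-1}$ over this path is exponentially small, so
\[
B^n=\frac1{2\pi i}\int_\Gamma z^n(z-B)^{-1}dz+O(e^{-\eta n}).
\]
Now split the integrand as
\begin{gather*}
z^n(z-B)^{-1}=q(z)^n(z-B)^{-1}e^{-cn(I-B)}+q(z)^nR(z),\\
R(z):=\int_0^{cn}e^{-(cn-s)(1-z)}e^{-s(I-B)}ds.
\end{gather*}
By \eqref{eq:q}, and since $|q|^n\le e^2$ on the small arc, we have $\int_\Gamma|q(z)|^n|dz|/|1-z|\le C$. Thus the first term contributes at most $C\|e^{-cn(I-B)}x\|$ to $\|B^nx\|$. The second term is entire, so we may integrate it over the segment $[z_-,z_+]$ instead. There $\|R(z)\|\le n$ and $|q(z)|\le e^{-\eta_0\rho\cos\gamma}$, so its contribution is exponentially small. \qed

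An exponentially small term is negligible compared with a sublinear rate, on whichever side of \eqref{eq:c1} or \eqref{eq:c2} that rate stands. This gives the following.

\begin{cor}\label{cor:compare} Let $\|B\|\le1$ and $W(B)\subset\Delta_\kappa$. If one of the functions $\|B^{\lfloor t\rfloor}x\|$ and $\|e^{-t(I-B)}x\|$ is sublinear, then they are finely equivalent.
\end{cor}

Finally, we need one particular member of $\U_r$. The Schwarz--Christoffel integral
\begin{equation}\label{eq:Phi}
\Phi(w):=\sin\frac\pi r\int_0^w\Big(\tan\frac{\pi s}2\Big)^{2/r-1}ds
\end{equation}
maps the strip $0<\re w<1$ conformally onto $\Sigma\setminus(1+\overline\Sigma)$, with $\Phi(0)=0$ and $\Phi(1)=1$. Define $h_r:=\re\Phi^{-1}$ on this domain and $h_r:=1$ on $1+\overline\Sigma$. On $(0,1]$, the function $h_r$ is the inverse of $\Phi$, so $h_r(\theta)$ lies between two positive multiples of $\theta^{r/2}$.

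For orbits of holomorphic semigroups, the inequality in the next lemma goes back to Kre\u\i n and Prozorovskaya \cite{kp}; see \cite{cm} for the explicit exponent.

\begin{lem}\label{three} We have $-h_r\in\U_r$. If $u\in\U_r$ and $u\le0$, then $u(\theta t)\le h_r(\theta)u(t)$ for all $t>0$ and $0<\theta<1$.
\end{lem}

\pf The function $h_r$ is continuous, is at most $1$, and is harmonic wherever it is less than $1$. Hence it is superharmonic. Wherever it is less than $1$, its derivative in a direction $\zeta\in\Sigma$ is $\re(\zeta/\Phi')\ge0$, because $\Phi'$ takes values in $Q$. Thus $-h_r\in\U_r$.

Let $t'>t$. The subharmonic function $u(t'\Phi(w))$ is at most $0$ in the strip, and at most $u(t)$ near each point of the line $\re w=1$. The three lines theorem gives $u(\theta t)\le h_r(\theta t/t')u(t)$. Now let $t'\to t$. \qed

\section{Proof of Theorem \ref{fine}}\label{S:fine}

We divide the proof into claims. The first two settle everything except the implication $(2)\Rightarrow(1)$.

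\claim{1}{Statement $(1)$ implies statement $(2)$.}

Let $\lambda\simeq\delta$, where $\delta$ is the error sequence of $x$. Then $\delta$ is sublinear. The vector $y:=Tx-P_Mx$ lies in $M_r$, and $\|S^ny\|=\delta_{n+1}$. By Corollary \ref{cor:compare}, the function $u$ of Lemma \ref{sector} satisfies $e^{u(t)}\simeq\delta(t)$. This proves Claim 1.

\claim{2}{The function $u_\lambda$ exists and belongs to $\U_r$. Statements $(2)$ and $(3)$ are equivalent.}

Call a subharmonic function on $\Sigma$ admissible if it is at most $\log\lambda_n$ on $n+\Sigma$ for each $n\ge0$. The function $-a(1+\re z)$ is admissible for large $a$. Since the sets $n+\Sigma$ are open, the upper semicontinuous regularization of the supremum of all admissible functions is admissible. This is $u_\lambda$. For $\zeta\in\Sigma$ the function $u_\lambda(\cdot+\zeta)$ is admissible too, so $u_\lambda\in\U_r$.

We have $e^{u_\lambda(t)}\le\lambda(t-1)$ for $t\ge1$, so (3) implies (2) with $u=u_\lambda$. Conversely, if (2) holds and $0<c<1$, then $u(z/c)-C$ is admissible for large $C$. Hence
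\[
\lambda(t)=O(e^{u(ct)})=O(e^{u_\lambda(c^2t)}).
\]
This proves Claim 2.

\medskip
Now assume (2), and put $\mu(t):=e^{u(t)}$. We first realize $\mu$ by a translation semigroup on a weighted Bergman space, and then convert this semigroup into $r$ subspaces. The idea of recovering a subharmonic weight from its Bergman space is Demailly's \cite{dem}. It relies on the following one-dimensional case of the $L^2$ extension theorem, in which $dA$ denotes area measure.

\begin{thm}\label{OT}{\rm\textbf{(Ohsawa and Takegoshi \cite{ot})}} There is an absolute constant $C_0$ with the following property. If $v$ is subharmonic on a subdomain $\Omega$ of the unit disc, $0\in\Omega$, and $v(0)>-\infty$, then there is a holomorphic function $f$ on $\Omega$ with $f(0)=e^{v(0)}$ and $\int_\Omega|f|^2e^{-2v}dA\le C_0$.
\end{thm}

The weight must be adjusted on the long intervals where $\mu$ hardly changes. Put $\tau_{-1}:=0$ and
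\[
\tau_k:=\max\{t>0\mid\mu(t)\ge2^{-k}\mu(1)\}\qquad(k\ge0).
\]
The maximum exists because $\mu$ is upper semicontinuous and tends to zero. Also $\tau_k\to\infty$, because $\mu>0$. On the (possibly empty) interval $I_k:=(\tau_{k-1},\tau_k]$ we have
\begin{equation}\label{eq:Ik}
C^{-1}2^{-k}\le\mu\le C2^{-k}.
\end{equation}
Define
\[
\chi(s):=\sup_{k\ge0}\min\{s/\tau_k,\ \tau_k/s\}\qquad(s>0).
\]

\claim{3}{The function $s^2/\chi(s)$ is nondecreasing, and
\[
\int_t^\infty\mu(s)\sqrt{\chi(s)}\,\frac{ds}s\le C\mu(t)\quad\text{for all }t>0.
\]}

The first statement holds because $\chi(s)/s$ is nonincreasing. On $I_k$ we have $\chi(s)=\max\{\tau_{k-1}/s,\,s/\tau_k\}$, so $\int_{I_k}\sqrt\chi\,ds/s\le4$. By \eqref{eq:Ik}, summing a geometric series proves Claim 3.

\begin{defn} Let $\mathcal A$ be the Hilbert space of holomorphic functions $g$ on $\Sigma$ with
\[
\|g\|^2:=\int_\Sigma|g|^2\Psi\,dA<\infty,\qquad\text{where}\quad\Psi(z):=e^{-2u(z)}\frac{(\re z)^2}{\chi(\re z)}.
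\]
Let $H$ be its dual space. For $\zeta\in\Sigma$ and $y\in H$, put $(V(\zeta)y)(g):=y(g(\cdot+\zeta))$.
\end{defn}

Since $\Psi$ is locally bounded away from zero, $\mathcal A$ is complete and the point evaluations belong to $H$.

\claim{4}{$V$ is a holomorphic semigroup of contractions on $\Sigma$, and $V(\zeta)\to I$ strongly as $\zeta\to0$.}

We have $\Psi(z)\le\Psi(z+\zeta)$ and $\zeta+\Sigma\subset\Sigma$, so translation by $\zeta$ is a contraction of $\mathcal A$. If $y$ is a point evaluation, then $(V(\zeta)y)(g)$ is holomorphic in $\zeta$ and tends to $y(g)$ as $\zeta\to0$. The point evaluations span a dense subspace of $H$, so the same is true for every $y$. Weak holomorphy implies holomorphy, and contractions that tend weakly to $I$ tend to it strongly. This proves Claim 4.

\claim{5}{The formula $x(g):=\int_0^\infty sg(s)\,ds$ defines an element $x\in H$, and $\|V(t)x\|=O(\mu(ct))$ for every $c\in(0,1)$.}

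The disc with center $s>0$ and radius $(1-c)s\sin(\pi/r)$ lies in $cs+\Sigma$, where $\Psi\ge\Psi(cs)$. The mean value inequality for $|g|^2$ on this disc gives
\[
|g(s)|\le Cs^{-2}\mu(cs)\sqrt{\chi(cs)}\,\|g\|.
\]
By Claim 3 and the boundedness of $\mu$, it follows that $x\in H$. Moreover,
\begin{equation}\label{eq:orbit}
(V(t)x)(g)=\int_t^\infty(s-t)g(s)\,ds,
\end{equation}
and Claim 3 bounds the modulus of this integral by $C\mu(ct)\|g\|$. This proves Claim 5.

\claim{6}{$\mu(t)=O(\|V(ct)x\|)$ for every $c\in(0,1)$. Hence $\|V(t)x\|\simeq\lambda(t)$.}

Let $t\in I_k$ and $\tau:=\tau_k$. The map $z\mapsto(z-\tau)/(z+\tau)$ takes $\Sigma$ into the unit disc and $\tau$ to $0$. Thus Theorem \ref{OT} provides a holomorphic function $f$ on $\Sigma$ with
\[
f(\tau)=\mu(\tau)\quad\text{and}\quad\int_\Sigma|f|^2e^{-2u}\frac{4\tau^2}{|z+\tau|^4}\,dA\le C_0.
\]
For $s=\re z$ we have
\[
s^2/\chi(s)\le\max\{s\tau,\ s^3/\tau\}\le|z+\tau|^4/\tau^2.
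\]
Hence $g(z):=\tau^2(z+\tau)^{-4}f(z)$ satisfies $\|g\|^2\le C_0/4$ and $g(\tau)=\mu(\tau)/(16\tau^2)$.

The holomorphic function $\varphi(\zeta):=(V(\zeta)x)(g)$ is bounded by $\|V(c\tau)x\|\,\|g\|$ on $c\tau+\Sigma$, and $\varphi''(\tau)=g(\tau)$ by \eqref{eq:orbit}. Cauchy's estimate on the disc with center $\tau$ and radius $(1-c)\tau\sin(\pi/r)$ yields $\mu(\tau)\le C\|V(c\tau)x\|$. Finally, $\mu(t)\le C\mu(\tau)$ by \eqref{eq:Ik}, and $\|V(c\tau)x\|\le\|V(ct)x\|$. This proves Claim 6.

\claim{7}{Let $\sigma>0$ and $B:=V(\sigma)$. Then $W(I-B)\subset Q$, and $W(B)\subset\Delta_\kappa$ for some $\kappa$.}

This is a known property of such semigroups \cite{az}; here is a proof. Let $-L$ be the generator of $t\mapsto V(\sigma t)$. By Claim 4, $\la Ly,y\ra\in Q$ for all $y$ in the domain of $L$. For $\e>0$, the bounded operator
\[
L_\e:=\e I+L(I+\e L)^{-1}
\]
has numerical range in $\e+Q$, and $e^{-L_\e}\to B$ strongly as $\e\to0$. The partial fraction expansion of the hyperbolic cotangent gives
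\[
(I-e^{-L_\e})^{-1}=\tfrac12I+L_\e^{-1}+2\sum_{k=1}^\infty(L_\e+4\pi^2k^2L_\e^{-1})^{-1}.
\]
The property of having numerical range in $Q$ is preserved by sums, inverses, and strong limits. Hence $W(I-B)\subset Q$.

Cauchy's estimate for $V'$ shows that $\|B^n-B^{n+1}\|\to0$, so the spectrum of $B$ meets the unit circle at most at $1$. A point of modulus one in the closure of the numerical range of a contraction is an approximate eigenvalue. Thus $\overline{W(B)}$ is a compact subset of the closed disc that lies in $1-Q$ and meets the circle at most at $1$. Such a set lies in some $\Delta_\kappa$. This proves Claim 7.

\claim{8}{$\lambda$ is finely equivalent to a member of $\E_r$.}

Put
\[
p:=\sin^2(\pi/r),\qquad B:=V\big(1/(rp)\big),\qquad A:=I-p(I-B).
\]
By Claim 7, each $z\in W(A)$ satisfies $1-z\in Q$ and $\re z\ge1-2p=\re\omega$. Thus $W(A)$ lies in the convex hull of $1,\omega,\bar\omega$. Also $\|A\|\le1$, and $W(A)\subset\Delta_\kappa$ by convexity. Using Claim 6, and then Corollary \ref{cor:compare} for $B$ and for $A$, we obtain
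\begin{align*}
\lambda(t)\simeq\|V(t)x\|&\simeq\|B^{\lfloor rpt\rfloor}x\|\simeq\|e^{-rpt(I-B)}x\|\\
&=\|e^{-rt(I-A)}x\|\simeq\|A^{r\lfloor t\rfloor}x\|.
\end{align*}
By Lemma \ref{realize}, $(\|A^{rn}x\|)\in\E_r$. This proves Claim 8 and completes the proof of Theorem \ref{fine}.

\section{Proof of Theorem \ref{coarse}}\label{S:coarse}

Throughout this section $r\ge3$, $\beta:=r/2$, and $\alpha:=1-1/\beta$. Thus $\alpha\beta=\beta-1$. We begin with an inequality that holds uniformly for all systems of $r$ subspaces.

\claim{9}{There is a constant $K_r$, depending only on $r$, such that
\begin{equation}\label{eq:uniform}
\min\Big\{m,\ \log\frac{\delta_n}{\delta_m}\Big\}\le K_r\Big(\frac mn\Big)^{\beta}\Big(1+\log\frac{\delta_n}{\delta_{2n}}\Big)
\end{equation}
whenever $\delta\in\E_r$, $1\le n\le m$, and $\delta_{2n}>0$. (If $\delta_m=0$, the left side is $m$.)}

Let $\Lambda$ be the left side. The unit vector $y:=(T^nx-P_Mx)/\delta_n$ lies in $M_r$, and $\|S^ky\|=\delta_{n+k}/\delta_n$. Let $u\le0$ be the corresponding function of Lemma \ref{sector}. Apply Lemma \ref{compare} to $S$ with $c=1/2$. Its constants depend only on $r$, and we may assume $\eta\le1$. By \eqref{eq:c1},
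\[
e^{u(2m)}\le\delta_m/\delta_n+e^{-2\eta m}\le2e^{-\eta\Lambda}.
\]
Lemma \ref{three} now gives
\[
u(n/2)\le h_r\Big(\frac n{4m}\Big)u(2m)\le\log2-\eta_1(n/m)^\beta\Lambda,
\]
where $\eta_1\in(0,\eta]$ depends only on $r$. Since also $n\ge(n/m)^\beta\Lambda$, inequality \eqref{eq:c2} yields
\[
\delta_{2n}/\delta_n\le Ce^{u(n/2)}+Ce^{-\eta n}\le3C\exp\big(-\eta_1(n/m)^\beta\Lambda\big).
\]
Taking logarithms proves Claim 9.

\claim{10}{Condition \eqref{eq:law} is necessary.}

Let $\lambda$ be coarsely equivalent to $\delta\in\E_r$. There are an integer $a\ge2$ and a number $b\ge0$ such that $\delta_{an}\le e^b\lambda_n$ and $\lambda_{an}\le e^b\delta_n$ for all $n$. Put $D:=2b+\log(\lambda_n/\lambda_{2a^2n})$. Then
\[
\log\frac{\lambda_n}{\lambda_m}\le\log\frac{\delta_{an}}{\delta_{am}}+D\quad\text{and}\quad\log\frac{\delta_{an}}{\delta_{2an}}\le D.
\]
By \eqref{eq:uniform} for the pair $an\le am$, the left side of \eqref{eq:law} is at most $K_r(m/n)^\beta(1+D)+D$. Thus \eqref{eq:law} holds for every sufficiently large $K\ge2a^2$. This proves Claim 10.

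\medskip
For the sufficiency, we construct finite-dimensional systems whose convergence speeds up as quickly as Claim 9 allows.

\claim{11}{There are $\e,C_1>0$, depending only on $r$, with the following property. For each integer $N\ge1$ and each $\psi\in[1,N]$, some system of $r$ subspaces of a finite-dimensional space has an error sequence $(b_n)$ such that
\begin{enumerate}
\item[{\rm(1)}] $b_0=1$ and $b_N\ge e^{-\psi}/3$;
\item[{\rm(2)}] $b_n\le\exp(-\e\psi(n/N)^\beta)$ for all $n$;
\item[{\rm(3)}] $b_n=0$ if $\psi(n/N)^\beta>C_1n$.
\end{enumerate}}

The Schwarz--Christoffel map
\[
F(z):=\int_0^z(1-w^r)^{-2/r}dw\Big/\int_0^1(1-w^r)^{-2/r}dw
\]
takes the closed unit disc onto the regular polygon with vertices $\omega^k$. Its Taylor coefficients are nonnegative and have sum $1$, and $F(0)=0$. The same is true of $G:=F^r$. Since $1-F(\rho)$ is comparable to $(1-\rho)^\alpha$ for $0<\rho<1$, there are $a_1>0$ and $a_2\ge1$ with
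\begin{equation}\label{eq:G}
a_1s^\alpha\le-\log G(e^{-s})\le a_2s^\alpha\qquad(0<s\le1).
\end{equation}
Define $s\in(0,1]$ by $a_2Ns^\alpha=\psi$, and put $d:=\lceil4\psi/s\rceil\le5\psi/s$. Let $J$ be the shift on $\C^d$ given by $J(v_0,\dots,v_{d-1}):=(v_1,\dots,v_{d-1},0)$.

Identify $\C^d$ with the span of $1,z,\dots,z^{d-1}$ in $L^2$ of the unit circle. Then $F(J)$ is the compression of multiplication by $F(\bar z)$. Barycentric coordinates on the sides of the polygon give $F(\bar z)=\sum_k\omega^kp_k(z)$, where the $p_k$ are continuous nonnegative functions with sum $1$. Compressing the multiplications by the $p_k$ shows that Lemma \ref{realize} applies to $F(J)$. Hence
\[
b_n:=\|G(J)^nv\|/\|v\|,\qquad v:=(1,e^{-s},\dots,e^{-(d-1)s}),
\]
is an error sequence of $r$ subspaces of $\C^{rd}$. It vanishes for $n\ge d$.

Write $G^N=\sum c_kz^k$. For $0\le i\le d/2$, the $i$th coordinate of $G(J)^Nv$ is
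\[
v_i\sum_{k<d-i}c_ke^{-ks}\ge v_i\big(G(e^{-s})^N-e^{-sd/2}\big)\ge v_i(e^{-\psi}-e^{-2\psi})\ge v_ie^{-\psi}/2.
\]
These indices account for at least half of $\|v\|^2$, and (1) follows.

Let $0<\sigma\le1$ and $X:=\operatorname{diag}(1,e^\sigma,\dots,e^{(d-1)\sigma})$. Then $XJX^{-1}=e^{-\sigma}J$. The positivity of the coefficients of $G$, together with \eqref{eq:G}, gives
\begin{equation}\label{eq:bn}
b_n\le\|X\|\,\|X^{-1}\|\,G(e^{-\sigma})^n\le\exp(\sigma d-a_1n\sigma^\alpha).
\end{equation}
Choose $\e>0$ so small that $a_1\e^\alpha\ge6a_2\e$ and $\e^{-1/\beta}\ge5a_2$. Given $n\ge1$, put $y:=n/N$ and $\sigma:=\e sy^\beta$. If $\sigma\le1$, then
\[
\sigma d\le5\e\psi y^\beta\quad\text{and}\quad a_1n\sigma^\alpha=(a_1/a_2)\e^\alpha\psi y^\beta\ge6\e\psi y^\beta,
\]
so \eqref{eq:bn} gives (2). If $\sigma>1$, then
\[
\frac nd\ge\frac{Nys}{5\psi}=\frac{(sy^\beta)^{1/\beta}}{5a_2}\ge1,
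\]
so $b_n=0$ and (2) holds again. Since $\psi y^\beta/n=a_2(\sigma/\e)^\alpha$, this also gives (3) with $C_1:=a_2\e^{-\alpha}$. This proves Claim 11.

\medskip
Now assume \eqref{eq:law}. Increasing $K$, we may suppose that $K=2^\ell$. For each $N\ge1$, let $(b^N_n)$ be the sequence of Claim 11 for
\[
\psi_N:=\min\{N,\ 1+\log(\lambda_N/\lambda_{KN})\}.
\]
Fix an integer $a$ with $a^{\beta-1}>C_1K$ and $\e a^\beta\ge K+1$.

\claim{12}{$\lambda_Nb^N_N\ge\lambda_{KN}/9$, and $\lambda_Nb^N_{am}\le\lambda_me^{-m/N}$ for all $m\ge N$.}

The first inequality follows from Claim 11(1), since $3e<9$. For the second, put $Y:=\psi_N(m/N)^\beta$. If $KY\ge m$, then $a^\beta Y>C_1am$, so $b^N_{am}=0$ by Claim 11(3). If $KY<m$, then $\psi_N<N$, and \eqref{eq:law} says that $\log(\lambda_N/\lambda_m)\le KY$. By Claim 11(2),
\[
b^N_{am}\le e^{-(K+1)Y}\le(\lambda_m/\lambda_N)e^{-m/N}.
\]
This proves Claim 12.

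\claim{13}{Condition \eqref{eq:law} is sufficient.}

Sort the numbers $N=1,2,4,8,\dots$ into classes according to the integer part of $\log_2\lambda_{KN}$. Each class is finite. Let $N_1<N_2<\cdots$ be the largest elements of the classes. Then
\[
\lambda_{KN_{i+j}}\le2^{1-j}\lambda_{KN_i}\quad\text{and}\quad\lambda_{N_{i+\ell}}\le\lambda_{KN_i},
\]
the latter because $N_{i+\ell}\ge KN_i$. Estimating the first $\ell$ terms separately, we get
\begin{equation}\label{eq:tail}
\sum_{N_i>m}\lambda_{N_i}^2\le(\ell+6)\lambda_m^2\qquad(m\ge0).
\end{equation}
Take the orthogonal sum of the systems corresponding to the $N_i$, with the $i$th starting point multiplied by $\lambda_{N_i}$. By \eqref{eq:tail} the resulting point is well defined, and its error sequence is given by
\[
\delta_n^2=\sum_i(\lambda_{N_i}b^{N_i}_n)^2.
\]
Claim 12 and \eqref{eq:tail} show that
\[
\delta_{am}^2\le\lambda_m^2\sum_{N_i\le m}e^{-2m/N_i}+(\ell+6)\lambda_m^2\le(\ell+7)\lambda_m^2.
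\]
On the other hand, given $n\ge1$, choose a power of two $N\in[n,2n)$, and let $N_i$ be the largest element of its class. Then
\[
\delta_n\ge\delta_{N_i}\ge\lambda_{KN_i}/9\ge\lambda_{KN}/18\ge\lambda_{2Kn}/18.
\]
Thus $\delta$ and $\lambda$ are coarsely equivalent. This proves Claim 13 and completes the proof of Theorem \ref{coarse}.

\section{Three consequences}\label{S:cons}

\textbf{First consequence: each additional subspace gives new rates.} Recall that $h_r$ is the inverse of the function \eqref{eq:Phi} on $(0,1)$. In particular $h_2(\theta)=\theta$, as log-convexity predicts.

\begin{cor}\label{sharp} Let $r\ge2$. Every sublinear $\delta\in\E_r$ satisfies
\begin{equation}\label{eq:sharp}
\liminf_{t\to\infty}\frac{\log\delta(\theta t)}{\log\delta(t)}\ge h_r(\theta)\qquad(0<\theta<1).
\end{equation}
Given any rate $\nu$, there is a sublinear $\delta\in\E_r$ with $\delta\ge\nu$ for which equality holds for every $\theta$. If $r\ge3$, this $\delta$ is not coarsely equivalent to any member of $\E_{r-1}$.
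\end{cor}

\pf By Theorem \ref{fine}, $\delta\simeq e^u$ with $u\in\U_r$, and we may assume $u\le0$. For $0<c<1$, Lemma \ref{three} gives
\[
\log\delta(\theta t)\le u(c\theta t)+C\le h_r(c^2\theta)u(t/c)+C\le h_r(c^2\theta)\log\delta(t)+C.
\]
Divide by $\log\delta(t)$, which tends to $-\infty$, and then let $c\to1$. This gives \eqref{eq:sharp}.

For the second statement, we may assume that $\nu_n\ge1/(n+1)$. Put $a_k:=(k+1)!$ and $t_0:=1$. Choose $t_k\ge ka_{k+1}t_{k-1}$ so large that $\nu(t_k/2)\le e^{-a_{k+2}}$, and define
\[
u:=\sup_{k\ge1}u_k,\qquad u_k(z):=-a_k\big(1+kh_r(z/t_k)+\re z/t_k\big).
\]
Locally this is a maximum of finitely many members of $\U_r$, so $u\in\U_r$. Also $u(t)\to-\infty$. On $(0,t_k]$ we have $u_k\ge-a_{k+1}$, and hence $e^{u(t)}\ge\nu(t/2)$ for $t\ge t_1$. In particular $e^u$ is sublinear, and Theorem \ref{fine} gives $\delta\in\E_r$ with $\delta\simeq e^u$. After multiplying the starting point by a constant, we have $\delta\ge\nu$.

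On $[t_k/k,t_k]$, every $u_j$ with $j\ne k$ is at most $-a_{k+1}$, so $u=u_k$ there. By fine equivalence and the continuity of $h_r$,
\[
\frac{-\log\delta(\theta t_k)}{ka_k}\to h_r(\theta)\qquad(0<\theta<1).
\]
Taking $t=ct_k$ shows that the left side of \eqref{eq:sharp} is at most $h_r(c\theta)/h_r(c)$. Letting $c\to1$ gives equality.

If $\delta$ were coarsely equivalent to a member of $\E_{r-1}$, then \eqref{eq:sharp} for that member would give $h_r(\theta)\ge h_{r-1}(c^2\theta)$ for some fixed $c$ and all $\theta$. This is impossible as $\theta\to0$, since the two sides have orders $\theta^{r/2}$ and $\theta^{(r-1)/2}$. \qed

Since $h_r(\theta)\to1$ as $\theta\to1$, inequality \eqref{eq:sharp} also shows that the error sequence provided by Theorem \ref{fine} satisfies $\log\delta_n/\log\lambda_n\to1$.

\medskip
\textbf{Second consequence: some slow rates never occur.} Let $0=n_0<n_1<\cdots$ be integers with $n_{k+1}/n_k\to\infty$, and put
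\[
\lambda_n:=e^{-k^2}\quad\text{for }n_k\le n<n_{k+1}.
\]
By making the $n_k$ sparse, we can make this rate as slow as we wish. Fix $r$ and $K$, and take $m=n_k$ and $n=\lfloor(n_k-1)/K\rfloor$ in \eqref{eq:law}. The left side tends to infinity with $k$. The right side stays bounded, since $\lambda_n=\lambda_{Kn}$ for large $k$. Thus $\lambda$ is not coarsely equivalent to an error sequence of any finite number of subspaces. The lower bound in Theorem \ref{dich} therefore cannot in general be matched by an upper bound, even if the subspaces may be chosen freely.

\medskip
\textbf{Third consequence: termination after stagnation.} With two subspaces, a method that has not terminated after one sweep never terminates. With more subspaces it can, and the waiting time is governed by the following exponent.

\begin{cor} For each $r\ge3$ there are constants $c_r,C_r>0$ with the following properties. If $\delta\in\E_r$, $n\ge1$, and $\delta_{2n}\ge\delta_n/9>0$, then
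\[
\delta_m>0\quad\text{for all }m<c_rn^{r/(r-2)}.
\]
For each $n\ge1$ there is such an error sequence, in a finite-dimensional space, with $\delta_m=0$ for all $m>C_rn^{r/(r-2)}$.
\end{cor}

\pf If $\delta_m=0$, then $m>2n$, and \eqref{eq:uniform} gives $m\le K_r(1+\log9)(m/n)^{r/2}$. This is the first statement. The second is Claim 11 with $N=2n$ and $\psi=1$. \qed

\begin{thebibliography}{99}

\bibitem{ad} E. Abakumov and E. Doubtsov, Moduli of holomorphic functions and logarithmically convex radial weights, \emph{Bull. London Math. Soc.} 47 (2015), 519--532.

\bibitem{az} Yu. Arlinski\u\i\ and V. Zagrebnov, Numerical range and quasi-sectorial contractions, \emph{J. Math. Anal. Appl.} 366 (2010), 33--43.

\bibitem{bgm} C. Badea, S. Grivaux, and V. M\"uller, The rate of convergence in the method of alternating projections, \emph{St. Petersburg Math. J.} 23 (2012), 413--434.

\bibitem{bs} C. Badea and D. Seifert, Ritt operators and convergence in the method of alternating projections, \emph{J. Approx. Theory} 205 (2016), 133--148.

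\bibitem{bbl} H. H. Bauschke, J. M. Borwein, and A. S. Lewis, The method of cyclic projections for closed convex sets in Hilbert space, \emph{Contemp. Math.} 204 (1997), 1--38.

\bibitem{bdh} H. H. Bauschke, F. Deutsch, and H. Hundal, Characterizing arbitrarily slow convergence in the method of alternating projections, \emph{Int. Trans. Oper. Res.} 16 (2009), 413--425; arXiv:0710.2387.

\bibitem{bk} P. A. Borodin and E. Kopeck\'a, Alternating projections, remotest projections, and greedy approximation, \emph{J. Approx. Theory} 260 (2020), 105486.

\bibitem{cm} S. E. Chorfi and L. Maniar, Stability estimates for initial data in general Ornstein--Uhlenbeck equations, preprint, 2023.

\bibitem{dd} B. Delyon and F. Delyon, Generalization of von Neumann's spectral sets and integral representation of operators, \emph{Bull. Soc. Math. France} 127 (1999), 25--41.

\bibitem{dem} J.-P. Demailly, Regularization of closed positive currents and intersection theory, \emph{J. Algebraic Geom.} 1 (1992), 361--409.

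\bibitem{deu} F. Deutsch, \emph{Best Approximation in Inner Product Spaces}, Springer, 2001.

\bibitem{dh} F. Deutsch and H. Hundal, Slow convergence of sequences of linear operators II: arbitrarily slow convergence, \emph{J. Approx. Theory} 162 (2010), 1717--1738.

\bibitem{ek} P. Erd\H os and T. K\H ov\'ari, On the maximum modulus of entire functions, \emph{Acta Math. Acad. Sci. Hungar.} 7 (1956), 305--317.

\bibitem{gps} A. Greenbaum, V. Pt\'ak, and Z. Strako\v s, Any nonincreasing convergence curve is possible for GMRES, \emph{SIAM J. Matrix Anal. Appl.} 17 (1996), 465--469.

\bibitem{hal} I. Halperin, The product of projection operators, \emph{Acta Sci. Math. (Szeged)} 23 (1962), 96--99.

\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{kp} S. G. Kre\u\i n and O. I. Prozorovskaya, Analytic semigroups and incorrect problems for evolutionary equations, \emph{Soviet Math. Dokl.} 1 (1960), 841--844.

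\bibitem{nz} B. Nagy and J. Zem\'anek, A resolvent condition implying power boundedness, \emph{Studia Math.} 134 (1999), 143--151.

\bibitem{vN} J. von Neumann, \emph{Functional Operators II}, Princeton University Press, 1950.

\bibitem{ot} T. Ohsawa and K. Takegoshi, On the extension of $L^2$ holomorphic functions, \emph{Math. Z.} 195 (1987), 197--204.

\bibitem{pra} S. S. Pratapsi, J. Gouveia, L. Novo, and E. F. Galv\~ao, An elementary characterization of Bargmann invariants, arXiv:2506.17132.

\bibitem{ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{rz} S. Reich and R. Zalas, Polynomial estimates for the method of cyclic projections in Hilbert spaces, arXiv:2205.13843.

\bibitem{swa} W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong, Nearly optimal bounds for cyclic forgetting, \emph{Advances in Neural Information Processing Systems} 36 (2023).

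\end{thebibliography}

\end{document}
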